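# Proper Value Equivalence Needs Only One Policy per Action

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is proper value equivalent (PVE) to an environment if it assigns the correct value function to every policy in a chosen set. Grimm et al. showed that such a model plans optimally when the set contains all $|\mathcal A|^{|\mathcal S|}$ deterministic policies, and asked how to select the smallest sets that are sufficient for planning. We answer this question for PVE. We first show that, in almost every environment, the only model that matches all deterministic policies is the environment itself. We then prove that $|\mathcal A|$ well-chosen policies are sufficient in every finite environment, and that fewer are never sufficient if some state has a unique optimal action. An approximate guarantee holds for imperfect models on arbitrary state spaces. The policies can be found without knowing the environment: with $H=1/(1-\gamma)$, a deterministic rule that sees only approximate state-value functions selects $|\mathcal A|$ policies sufficient for $\epsilon$-optimal planning after $O(|\mathcal A|H^4\log(2H/\epsilon))$ evaluations, however many states there are. For each fixed discount factor, no deterministic rule improves on this count by more than a constant factor.

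## 1 Introduction

An agent with limited resources cannot model everything around it, so it needs a criterion for what to leave out. The value equivalence principle [9] supplies one: a model only has to be right about the quantities that planning uses. Its most economical form is *proper value equivalence* (PVE), due to Grimm, Barreto, Farquhar, Silver and Singh [10]. One chooses a set of policies and asks the model to predict their value functions. They relate the loss of MuZero [18] to PVE with a single policy.

This leaves the choice of policies. The planning guarantee of [10] uses every deterministic policy, which is out of reach even in a small gridworld. The experiments of [10] on Atari use a buffer of past policies, for which there is no guarantee. The gap matters in practice, since MuZero's model has been found to evaluate unfamiliar policies poorly [12].

In this paper we determine the size of the smallest sufficient set. *It is the number of actions.* The set consists of an optimal policy and $|\mathcal A|-1$ perturbations of it, scaled so that they lose the same amount of value wherever possible. Every model that matches these few value functions plans optimally, although its transition kernel can be anything. In contrast, matching all deterministic policies almost always forces the model to be exact.

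Such a set depends on the environment, so we also show how to find it. Our rule uses only the information on which PVE is based, namely the state values of chosen policies. It never sees a reward, a transition or an action value. Even so, *the number of policies it evaluates does not depend on the state space*. Its first stage is of separate interest, as it solves the control problem from state values alone. Finally, we prove a lower bound that matches the rule's dependence on the number of actions and on the accuracy.

## 2 Background

The environment is a Markov decision process (MDP) $m^*=(r,p)$ with rewards in $[0,1]$ and discount $\gamma\in(0,1)$. It has $K\ge2$ actions, which we identify with the integers modulo $K$. The state space $\mathcal S$ is any measurable space unless we say that it is finite. Policies are stationary and may be stochastic. All functions are bounded and measurable, and $\|\cdot\|$ is the supremum norm. We write

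$$H=\frac1{1-\gamma},\qquad \beta=\frac{1+\gamma}2,\qquad\text{so that}\qquad 1-\beta=\beta-\gamma=\frac1{2H}.$$

A policy $\pi$ has transition operator $P_\pi$, Bellman operator $\mathcal T_\pi f=r_\pi+\gamma P_\pi f$ and value function $v_\pi$. We write $\mathcal T_a$ for the operator of the constant policy $a$, and $v^*$ for the optimal value function. A policy is $\epsilon$-optimal if $v_\pi\ge v^*-\epsilon$ at every state. An action $a$ is optimal at $s$ if its *gap* $v^*(s)-\mathcal T_av^*(s)$ is zero, and a policy is optimal exactly when it uses only optimal actions. Iterating the Bellman operators gives, in any MDP [17],

$$\mathcal T_\pi f\ge f-c\ \Rightarrow\ v_\pi\ge f-Hc,\qquad\quad \max_a\mathcal T_af\le f+c\ \Rightarrow\ v^*\le f+Hc. \tag{1}$$

A *model* $\tilde m=(\tilde r,\tilde p)$ is any MDP with bounded rewards and the same states, actions and discount. Its quantities carry a tilde. For a set of policies $\Pi$ and a tolerance $\sigma\ge0$, let

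$$\mathcal M^\infty_\sigma(\Pi)=\{\tilde m:\ \|\tilde{\mathcal T}_\pi v_\pi-v_\pi\|\le\sigma\ \text{ for all }\pi\in\Pi\}.$$

The norm here is a term of the order-one PVE loss of [10], and it is at most $2\|\tilde v_\pi-v_\pi\|$. For $\sigma=0$ we obtain the PVE class $\mathcal M^\infty(\Pi)=\{\tilde m:\tilde v_\pi=v_\pi\text{ for all }\pi\in\Pi\}$.

We call $\Pi$ **$(\epsilon,\sigma)$-sufficient** if every optimal policy of every model in $\mathcal M^\infty_\sigma(\Pi)$ is $\epsilon$-optimal in the environment. We call it **sufficient** if it is $(0,0)$-sufficient. In these terms, Corollary 1 of [10] says that the set $\Pi_{\det}$ of all deterministic policies is sufficient.

## 3 The smallest sufficient sets of policies

The class $\mathcal M^\infty(\Pi_{\det})$ contains several models in suitably structured environments [10]. Our first result shows that such environments are exceptional. All proofs are in Appendix A.2.

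**Proposition 1.** *Let $\mathcal S$ be finite. If distinct deterministic policies have distinct value functions, then $\mathcal M^\infty(\Pi_{\det})=\{m^*\}$. For every kernel $p$, the hypothesis holds for Lebesgue-almost every reward function $r$.*

If a model is to ignore anything in a typical environment, we therefore need fewer policies. An obvious candidate is an optimal policy together with policies that try the other actions. This can fail (Appendix A.1). When a policy deviates at many states, its low value at $s$ does not reveal which deviation is responsible. A model can blame a later state with a larger loss and conclude that the deviation at $s$ is good.

The remedy is to ensure that no state has a larger loss. If the loss at $s$ is nearly the largest anywhere, discounting prevents later states from accounting for all of it, whatever the model's dynamics.

**Definition 1** (Balanced family). Let $\pi$ be a deterministic policy and $V$ a function. For $i=1,\dots,K-1$, let $w_i$ be a function, let $x_i:\mathcal S\to[0,1]$, and let $\mu_i$ be the policy that plays $\pi(s)+i$ with probability $x_i(s)$ and $\pi(s)$ otherwise. For $\theta>0$ and $\lambda\in(0,1]$, this family is **$(\theta,\lambda)$-balanced** if, for all $i$ and $s$,

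$$|w_i(s)|\le\theta,\qquad\text{and}\qquad x_i(s)\ge\lambda\ \text{ or }\ w_i(s)\ge\beta\theta .$$

An MDP **fits** the family if $\|\mathcal T_\pi V-V\|$ and all $\|\mathcal T_{\mu_i}(V-w_i)-(V-w_i)\|$ are at most $\theta/(8H)$. The **plausible** actions at $s$ are $\pi(s)$ and those $\pi(s)+i$ with $x_i(s)\ge\lambda/(8H^2)$.

**Proposition 2.** *In any MDP that fits a $(\theta,\lambda)$-balanced family:*

*(i) every optimal action is plausible;*

*(ii) every policy that uses only plausible actions is $(18H^3\theta/\lambda)$-optimal.*

Plausibility depends only on the family. We can thus apply (i) in the model and (ii) in the environment, without ever comparing their dynamics. The two MDPs need not even share a state space. If the family is defined on latent states, as MuZero's policy and value heads are, it is enough that the latent model fits the family and that the environment fits its composition with the encoder.

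### One policy per action is necessary and sufficient

**Theorem 1.**

*(i) Every finite environment has a sufficient set of $K$ policies.*

*(ii) On any state space and for any $\epsilon>0$, every environment has an $\big(\epsilon,\ \epsilon/(144H^4)\big)$-sufficient set of $K$ policies.*

*(iii) If some state of a finite environment has a unique optimal action, then no set of fewer than $K$ policies is sufficient for that environment.*

Grimm et al. argue that, without information about the environment, no policy can safely be dropped from $\Pi_{\det}$. Theorem 1 is consistent with this, because its sets depend on the environment. Their PVE classes are at the opposite extreme from Proposition 1.

**Corollary 1.** *Let $\Pi$ be the set constructed for Theorem 1(i). For every transition kernel $\tilde p$ there is exactly one reward function $\tilde r$ with $(\tilde r,\tilde p)\in\mathcal M^\infty(\Pi)$.*

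So, provided the model's rewards are unrestricted, no limit on the rank or sparsity of its dynamics can empty the class.

## 4 Selecting a sufficient set of policies

The proof of Theorem 1 uses full knowledge of the environment. We now replace this knowledge by policy evaluations. An **evaluation of accuracy $\tau$** takes a policy $\pi$ and returns any function $\hat v_\pi$ with $\|\hat v_\pi-v_\pi\|\le\tau$. The errors may be adversarial. A *selection rule* makes evaluations adaptively and then returns a set of policies.

**Theorem 2.** *There are an absolute constant $c>0$ and a deterministic selection rule with the following property. In any environment, given $\epsilon\in(0,1]$ and evaluations of accuracy $c\epsilon/H^7$, the rule makes*

$$O\big(KH^4\log(2H/\epsilon)\big)$$

*evaluations and returns an $(\epsilon,\ c\epsilon/H^6)$-sufficient set of $K$ policies.*

The rule is local: what it does at a state depends only on the estimates it has received at that state. It has two stages. The first finds a near-optimal policy. Every successful rule does this implicitly, since one can fit a model to the selected values and plan in it. The second stage builds a balanced family around that policy.

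### State values alone are enough for control

Policy improvement normally uses action values or a model. We use the following operation instead. Given deterministic policies $\pi,\nu$ and a level $L$, put $L_j=\beta^jL$ and $\nu_0=\nu$. To **prune $\nu$ against $\pi$** is to compute

$$\nu_{j+1}(s)=\begin{cases}\nu_j(s)&\text{if }\hat v_{\nu_j}(s)\ge\hat v_\pi(s)-L_{j+1},\\ \pi(s)&\text{otherwise.}\end{cases}\tag{2}$$

The threshold tightens slowly, so an action is discarded only where the loss is nearly maximal. As in Section 3, such an action must itself be worse than $\pi$, up to the evaluation error. Clearly improving actions survive, while the losses that hid them shrink geometrically.

**Algorithm 1** (target $\delta$). Let $J=\lceil2H\ln(20H^2)\rceil$. Start with $D=H$, any deterministic $\pi$, and the constant policy $\nu^a\equiv a$ for each action $a$. While $D>\delta$:

1. For each $a$, prune $\nu^a$ against $\pi$ from level $L=5HD$, obtaining $\nu_0^a,\dots,\nu_J^a$.
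2. Replace $\pi$ by the policy that, at each state, follows whichever of $\pi$ and the $\nu^a_J$ has the largest estimated value there.
3. Replace each $\nu^a$ by $\nu_2^a$, and $D$ by $\beta D$.

**Proposition 3.** *Let $\delta\in(0,1]$. With evaluations of accuracy $\delta/(16H^2)$, Algorithm 1 ends with a $\delta$-optimal policy $\pi$ after $O\big(KH^2\log(2H)\log(2H/\delta)\big)$ evaluations, all of deterministic policies.*

Pruning also shows how little of $\Pi_{\det}$ is needed if stochastic policies are excluded.

**Proposition 4.** *For $\epsilon\in(0,1]$, every environment has an $(\epsilon,0)$-sufficient set of $O(KH\log(2H/\epsilon))$ deterministic policies.*

### Multiplicative updates balance the losses

Fix a deterministic $\pi$, an index $i$ and a target loss $\ell\in(0,1/3]$. For $x:\mathcal S\to[0,1]$, let $\mu_x$ play $\pi(s)+i$ with probability $x(s)$ and $\pi(s)$ otherwise. We raise $x(s)$ when the loss at $s$ is below $\ell$ and lower it when the loss is above. The parameters are

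$$\xi=\frac1{16H},\qquad \rho=\frac{\xi}{48H},\qquad \eta=\frac1{24H},\qquad \Lambda=\ln\frac{H^2}{\ell},\qquad T=\Big\lceil\frac{96H^2\Lambda}{\xi^2}\Big\rceil .$$

**Algorithm 2.** Start with $x^1\equiv\rho\ell/H^2$. For $t=1,\dots,T$, set

$$\hat W_t=\frac{\hat v_\pi-\hat v_{\mu_{x^t}}}{\ell},\qquad x^{t+1}=\min\big\{\rho,\ x^t\exp\big(\eta(1-\hat W_t)\big)\big\}.$$

Return $x_i=\frac1T\sum_{t=1}^Tx^t$.

**Proposition 5.** *Suppose that $\pi$ is $\ell$-optimal and that evaluations have accuracy $\rho\ell/2$. Run Algorithm 2 for $i=1,\dots,K-1$. With $V=v_\pi$ and $w_i=v_\pi-v_{\mu_i}$, the resulting family is $\big((1+2\xi)\ell,\ \rho/4\big)$-balanced.*

### The dependence on actions and accuracy is optimal

**Theorem 3.** *Let $b=\lceil\log_2H\rceil$ and let $B\ge1$ be an integer. Consider a deterministic selection rule, with exact evaluations, for environments with $3bB+3$ states. Suppose that it evaluates and returns at most $(K-1)B$ policies in total. Then, for some environment, there is a model that is PVE with respect to all these policies and whose optimal policies all lose at least $H\gamma^{(b+1)B+1}$ at some state.*

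For $\gamma\ge1/2$ we have $\ln(1/\gamma)\le2/H$. Hence, once $\epsilon/H$ is below an absolute constant, a deterministic rule that guarantees $(\epsilon,0)$-sufficiency needs

$$\Omega\big(KH\log(H/\epsilon)/\log H\big)$$

policies in total. For each fixed $\gamma$ and small $\epsilon$, Theorems 2 and 3 show that the cost of deterministic selection is $\Theta(K\log(1/\epsilon))$.

## 5 Related work

Value equivalence was introduced in [9] and PVE in [10]. Grimm, Barreto and Singh [11] add error tolerances and bound planning performance for arbitrary sets of functions. Our concern is the set of policies. Value-aware model learning [7, 8] fits Bellman backups of candidate value functions. In that setting it is immediate that matching $\mathcal T_av^*$ for every action is enough for planning, but this amounts to supplying the optimal action values. PVE constrains each policy only on its own value function, which creates the attribution problem of Section 3.

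Proposition 1 is an identifiability statement. Letcher et al. [14] recover dynamics from action values for several rewards, and exhibit environments in which a single reward does not suffice. Batra [1] studies recovery from optimal actions for all rewards. We use one generic reward and only state values. The proof relies on the effect of changing a policy at one state, which also underlies the line theorem of Dadashi et al. [6].

Lemma 1 below is a noisy, shifted form of the policy switching inequality of Chang, Givan and Chong [4]. Evolutionary policy iteration [5] combines switching with random mutations and converges asymptotically. Generalized policy improvement [2] and approximate policy iteration [3] take greedy steps, which need action values or a model. We know of no earlier bound for control from state values that is independent of the state space. Discarding actions by value bounds goes back to MacQueen [15].

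Our balanced policies solve an optimal stopping problem similar to Whittle's retirement formulation [20]. Algorithm 2 is an unnormalized exponentiated gradient method [13]. We analyze it with the usual mirror descent potential for monotone variational inequalities (see [16]). The positivity of $I-\gamma P$ that we exploit is familiar from temporal-difference learning [19]. Averaging over iterations, rather than over states, gives us a bound at every state.

## 6 Conclusion and future work

A PVE model needs to match exactly one policy per action to be certain of planning optimally. Policies that guarantee near-optimal planning can be selected from approximate state values, with a number of evaluations that is independent of the state space. This suggests training value-equivalent models on balanced perturbations of a good policy. We have not tested that suggestion experimentally.

Three questions remain. Our upper and lower bounds on selection differ by powers of $H$, and the lower bound covers only deterministic rules. The powers of $H$ in the tolerances have not been optimized. Finally, we measure errors uniformly over states, and guarantees under a sampling distribution would be closer to practice.

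## References

1. N. Batra. From optimal actions to world models: identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.
2. A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
3. D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
4. H. S. Chang, R. Givan and E. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems*, 2004.
5. H. S. Chang, H.-G. Lee, M. Fu and S. Marcus. Evolutionary policy iteration for solving Markov decision processes. *IEEE Transactions on Automatic Control*, 2005.
6. R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans and M. Bellemare. The value function polytope in reinforcement learning. *ICML*, 2019.
7. A.-m. Farahmand. Iterative value-aware model learning. *NeurIPS*, 2018.
8. A.-m. Farahmand, A. Barreto and D. Nikovski. Value-aware loss function for model-based reinforcement learning. *AISTATS*, 2017.
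9. C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.
10. C. Grimm, A. Barreto, G. Farquhar, D. Silver and S. Singh. Proper value equivalence. *NeurIPS*, 2021.
11. C. Grimm, A. Barreto and S. Singh. Approximate value equivalence. *NeurIPS*, 2022.
12. J. He et al. What model does MuZero learn? arXiv:2306.00840, 2023.
13. J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.
14. A. Letcher, M. Fellows, A. Goldie, J. Richens, J. Foerster and O. Richardson. Inverting the Bellman equation: from Q-values to world models. arXiv:2606.21173, 2026.
15. J. MacQueen. A test for suboptimal actions in Markovian decision problems. *Operations Research*, 1967.
16. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.
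17. M. Puterman. *Markov Decision Processes*. Wiley, 1994.
18. J. Schrittwieser et al. Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*, 2020.
19. J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
20. P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B*, 1980.

## A Appendix

### A.1 Illustrative MDPs

**An unbalanced set.** There are two actions. From states $s_1$ and $s_2$, both lead to an absorbing state with zero reward. Action 0 pays $1$ at both states. Action 1 pays $0$ at $s_1$ and $1-\gamma/2$ at $s_2$.

Consider the model that differs only in that action 1 leads from $s_2$ to $s_1$. It gives the correct values to both constant policies, one of which is optimal. Yet it prefers action 1 at $s_2$, where it expects to earn $1+\gamma/2$.

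**Ladder MDPs.** Let $u_0$ and $u_0'$ be absorbing states with rewards $1$ and $0$. All other rewards are zero. For $j=1,\dots,B$, block $j$ has its own states $y_k,y_k',z_k$ for $k=1,\dots,b$. Within that block we write $y_0=y_0'=u_{j-1}$ and $z_0=u'_{j-1}$. The block has parameters $c_1,\dots,c_b\in[-1,1]^K$ and the following transitions.

- From $z_k$, every action leads to $z_{k-1}$.
- From $y_k'$, every action leads to $y'_{k-1}$ or $z_{k-1}$, each with probability $1/2$.
- From $y_k$, action $a$ leads to $y_{k-1}$ with probability $(1+c_k(a))/2$, and otherwise to $z_{k-1}$.

The outputs of block $j$ are $u_j=y_b$ and $u_j'=y_b'$. Let $d_j^\pi=v_\pi(u_j)-v_\pi(u'_j)$. Following $v_\pi(y_k)-v_\pi(z_k)$ and $v_\pi(y_k')-v_\pi(z_k)$ through the block gives

$$d_j^\pi=\gamma^b\Big(\prod_{k=1}^b\frac{1+\langle\pi(\cdot|y_k),c_k\rangle}{2}-2^{-b}\Big)d_{j-1}^\pi,\qquad d_0^\pi=H.\tag{3}$$

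If $d_{j-1}^\pi=0$, then $y_k,y'_k,z_k$ all have value $\gamma^kv_\pi(u_{j-1})$, whatever the parameters of block $j$.

One further state $s_f$ completes the MDP. From it, one designated action leads to $u_B$ and all other actions lead to $u_B'$.

### A.2 Proofs

**Proof of Proposition 1.** Let $\tilde m\in\mathcal M^\infty(\Pi_{\det})$. Fix $(s,a)$ and let $d$ be the row vector $\tilde p(\cdot|s,a)-p(\cdot|s,a)$. For every deterministic $\pi$ with $\pi(s)=a$, subtracting the two Bellman equations gives

$$\tilde r(s,a)-r(s,a)+\gamma\,d\,v_\pi=0.\tag{4}$$

Fix one such $\pi$ and let $G=(I-\gamma P_\pi)^{-1}$. For $s'\ne s$, let $\pi'$ be deterministic and differ from $\pi$ exactly at $s'$. Then

$$v_{\pi'}-v_\pi=G(\mathcal T_{\pi'}v_{\pi'}-\mathcal T_\pi v_{\pi'}).$$

The vector in parentheses is supported on $s'$, and it is nonzero by hypothesis. Applying (4) to $\pi$ and $\pi'$ therefore gives $(dG)_{s'}=0$. Also $dG\mathbf 1=Hd\mathbf 1=0$, so the remaining coordinate of $dG$ vanishes too. Hence $d=0$, and (4) gives $\tilde r(s,a)=r(s,a)$.

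For the last claim, suppose that $v_\pi=v_{\pi'}$ and $\pi(s)\ne\pi'(s)$. Then $\mathcal T_{\pi'}v_\pi(s)=v_\pi(s)$. This is a linear equation in $r$ in which $r(s,\pi'(s))$ has coefficient one. The exceptional rewards thus lie in finitely many hyperplanes. ∎

**Proof of Proposition 2.** Let $A(s,a)=\mathcal T_aV(s)-V(s)$ and $R=2\theta/\lambda$. At a state $s$, the residual $\mathcal T_{\mu_i}(V-w_i)-(V-w_i)$ equals

$$(1-x_i)A(s,\pi(s))+x_iA(s,\pi(s)+i)+w_i-\gamma P_{\mu_i}w_i .$$

Both this residual and $A(s,\pi(s))$ are at most $\theta/(8H)$ in absolute value. So $x_iA(s,\pi(s)+i)$ is within $\theta/(4H)$ of $-w_i+\gamma P_{\mu_i}w_i$. Since $\|w_i\|\le\theta$, we obtain

$$|x_i(s)A(s,\pi(s)+i)|\le2\theta,\tag{5}$$

$$x_i(s)A(s,\pi(s)+i)\le-\frac{\theta}{4H}\quad\text{whenever }w_i(s)\ge\beta\theta.\tag{6}$$

Use (5) where $x_i\ge\lambda$ and (6) elsewhere. This shows that $A\le R$ for all states and actions. By (1), $v^*\le V+HR$ and $v^*\ge v_\pi\ge V-\theta/8\ge V-R$.

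(i) If $a$ is optimal at $s$, then

$$A(s,a)\ge v^*(s)-\gamma HR-V(s)\ge-(1+\gamma H)R=-HR .$$

We need only consider $a=\pi(s)+i$ with $x_i(s)<\lambda$. In that case (6) applies and gives $x_i(s)HR\ge\theta/(4H)$. That is, $x_i(s)\ge\lambda/(8H^2)$.

(ii) Every plausible action has $A(s,a)\ge-8H^2R$. This follows from (5) for $a\neq\pi(s)$, and from the definition of fitting for $a=\pi(s)$. By (1), a policy that uses only such actions has value at least $V-8H^3R\ge v^*-9H^3R$. ∎

**Proof of Theorem 1.** We begin with (ii). Let $\pi$ be a deterministic optimal policy, $V=v^*$ and $\theta=\epsilon/(18H^3)$. Fix $i$, let $\alpha$ be the policy $s\mapsto\pi(s)+i$, and let $\Gamma=v^*-\mathcal T_\alpha v^*\ge0$. The map

$$w\mapsto\min\{\theta,\ \Gamma+\gamma P_\alpha w\}$$

is a contraction on functions with values in $[0,\theta]$. Let $w_i$ be its fixed point.

Where $w_i=\Gamma+\gamma P_\alpha w_i$, set $x_i=1$. At every other state,

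$$\gamma P_\pi w_i<\theta=w_i<\Gamma+\gamma P_\alpha w_i,$$

so a unique $x_i\in(0,1)$ satisfies $w_i=(1-x_i)\gamma P_\pi w_i+x_i(\Gamma+\gamma P_\alpha w_i)$.

In both cases $w_i=x_i\Gamma+\gamma P_{\mu_i}w_i$. This says that $v^*-w_i$ is the fixed point of $\mathcal T_{\mu_i}$, so $v_{\mu_i}=v^*-w_i$. The family is $(\theta,1)$-balanced. Let $\Pi=\{\pi,\mu_1,\dots,\mu_{K-1}\}$ and $\sigma=\theta/(8H)=\epsilon/(144H^4)$. The environment and every model in $\mathcal M_\sigma^\infty(\Pi)$ fit the family. Proposition 2(i) in the model and Proposition 2(ii) in the environment prove (ii).

For (i), choose $\epsilon>0$ smaller than every positive gap. Each plausible action is played by some deterministic policy that uses only plausible actions. That policy is $\epsilon$-optimal, so the action has gap at most $\epsilon$ and is therefore optimal. By Proposition 2(i), the model's optimal policies are optimal in the environment.

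For (iii), let $a^*$ be the unique optimal action at $s_0$. Adding a policy only shrinks the PVE class, so we may assume $1\le|\Pi|\le K-1$. Choose a nonzero $c\in\mathbb R^K$ orthogonal to $\pi(\cdot|s_0)$ for all $\pi\in\Pi$.

After changing the sign of $c$ if necessary, some action $a'$ satisfies $c(a^*)\le0\le c(a')$ and $c(a^*)<c(a')$. Indeed, if $c(a^*)\neq0$, make it negative; orthogonality to a probability vector then forces a nonnegative entry. If $c(a^*)=0$, make some other entry positive.

For $t>0$, let the model equal the environment except that $\tilde r(s_0,a)=r(s_0,a)+tc(a)$. This leaves $r_\pi$ and $P_\pi$ unchanged for $\pi\in\Pi$, so the model is PVE. A deterministic policy $\nu$ has

$$\tilde v_\nu(s_0)=v_\nu(s_0)+t\,c(\nu(s_0))\,n_\nu,$$

where $n_\nu\ge1$ is its expected discounted number of visits to $s_0$. This is at most $H+tc(a^*)$ if $\nu(s_0)=a^*$, and at least $tc(a')$ if $\nu(s_0)=a'$. For large $t$, a deterministic optimal policy of the model therefore avoids $a^*$ at $s_0$. It is not optimal in the environment. ∎

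**Proof of Corollary 1.** Given $\tilde p$, the PVE conditions at a state $s$ are the $K$ equations

$$\langle\nu(\cdot|s),\tilde r(s,\cdot)\rangle=v_\nu(s)-\gamma\tilde P_\nu v_\nu(s),\qquad\nu\in\Pi .$$

Every $x_i(s)$ is positive, so the $K$ vectors $\nu(\cdot|s)$ are linearly independent. The system has exactly one solution. ∎

The next two lemmas hold in any MDP with bounded rewards. In both, evaluations have accuracy $\tau$ and $\kappa=2H\tau$.

**Lemma 1** (Switching). *Let $\pi_1,\dots,\pi_n$ be policies, $c_1,\dots,c_n\ge0$, and $f=\max_k(v_{\pi_k}-c_k)$. If at each state $s$ the policy $\pi'$ follows some $\pi_k$ that maximizes $\hat v_{\pi_k}(s)-c_k$, then $v_{\pi'}\ge f-\kappa$.*

*Proof.* If $\pi'$ follows $\pi_k$ at $s$, then

$$\mathcal T_{\pi'}f(s)\ge\mathcal T_{\pi_k}(v_{\pi_k}-c_k)(s)\ge v_{\pi_k}(s)-c_k\ge f(s)-2\tau .$$

Now apply (1). ∎

**Lemma 2** (Pruning). *Suppose that $v_\nu\ge v_\pi-L$. Then the policies (2) satisfy, for all $j\geq0$:*

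*(a) $v_{\nu_j}\ge v_\pi-L_j-\kappa$;*

*(b) if $\nu_{j+1}(s)\ne\nu_j(s)$, then $\mathcal T_\nu v_\pi(s)-v_\pi(s)<-L_j/(2H)+\kappa$;*

*(c) $\mathcal T_\nu v_\pi\le\max\{v_\pi,v_{\nu_j}\}+L_j+\kappa$.*

*Proof.* For $j=0$, part (a) follows from the hypothesis. For $j\ge1$ it is Lemma 1 applied to $\nu_{j-1}$ and $\pi$, with shifts $0$ and $L_j$. By (a), at any state with $\nu_j(s)=\nu(s)$,

$$\mathcal T_\nu v_\pi(s)\le v_{\nu_j}(s)+\gamma(L_j+\kappa).\tag{7}$$

The action at a state changes at most once, from $\nu(s)$ to $\pi(s)$. If it changes between $\nu_j$ and $\nu_{j+1}$, then (7) applies and $v_{\nu_j}(s)<v_\pi(s)-\beta L_j+2\tau$. Since $2\tau+\gamma\kappa=\kappa$, this gives (b).

Part (c) follows from (7) at states where $\nu_j(s)=\nu(s)$, and from (b) at an earlier index at all other states. ∎

**Proof of Proposition 3.** We show that each pass through the loop preserves three properties.

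- (I1) $v_\pi\ge v^*-D$.
- (I2) $v_{\nu^a}\ge v^*-5HD$ for each $a$.
- (I3) $\nu^a(s)=a$ whenever $a$ is optimal at $s$.

They hold initially because all values lie in $[0,H]$. During a pass, $D>\delta$ gives $\kappa\le D/(8H)$, and the choice of $J$ gives $L_J\le D/(4H)$. By (I2), Lemma 2 applies to each $\nu^a$.

*Property (I1).* Let $a$ be optimal at $s$. By (I3) and (I1),

$$\mathcal T_{\nu^a}v_\pi(s)\ge v^*(s)-\gamma D.\tag{8}$$

By Lemma 1 and Lemma 2(c), the new policy has value at $s$ at least

$$v^*(s)-\gamma D-L_J-2\kappa\ge v^*(s)-\beta D .$$

*Property (I2).* Lemma 2(a) gives $v_{\nu_2^a}\ge v^*-D-\beta^2L-\kappa$. This is at least $v^*-\beta L$, because $\beta(1-\beta)L\ge5D/4\ge D+\kappa$.

*Property (I3).* Suppose that $a$ is optimal at $s$ and is discarded there in one of the first two pruning steps. Lemma 2(b) gives

$$\mathcal T_{\nu^a}v_\pi(s)-v_\pi(s)<-\frac{\beta L}{2H}+\kappa\le-\frac{5D}4+\frac D8<-D .$$

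This contradicts (8), since $v_\pi\le v^*$.

At termination (I1) holds with $D\le\delta$. There are at most $\lceil2H\ln(H/\delta)\rceil$ passes, and each makes $1+K(J+1)$ evaluations. ∎

**Proof of Proposition 4.** Let $\pi$ be a deterministic optimal policy. Using exact values, prune each constant policy $a$ against $\pi$ from level $L=H$ for $n=\lceil2H\ln(2H^4/\epsilon)\rceil$ steps. Then $L_n\le\epsilon/(2H^3)$. Let $\Pi$ consist of $\pi$ and all $\nu_j^a$ with $j\le n$.

Let $\tilde m\in\mathcal M^\infty(\Pi)$. It gives the same values to all these policies, so the same sequences are exact pruning runs in $\tilde m$. Lemma 2 therefore holds there with $\kappa=0$. Part (c) gives $\tilde{\mathcal T}_av^*\le v^*+L_n$ for all $a$. Hence

$$v^*=\tilde v_\pi\le\tilde v^*\le v^*+HL_n .$$

If $a$ is optimal at $s$ in the model, it follows that $\tilde{\mathcal T}_av^*(s)-v^*(s)\ge-HL_n$. Let $j\le n$ be the last index with $\nu_j^a(s)=a$. Then $L_j\le2H^2L_n$: this is trivial if $j=n$, and follows from Lemma 2(b) in the model otherwise.

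In the environment, Lemma 2(a) gives $\mathcal T_av^*(s)\ge v_{\nu_j^a}(s)\ge v^*(s)-L_j$. So every optimal action of the model has gap at most $2H^2L_n$. By (1), its optimal policies lose at most $2H^3L_n\le\epsilon$. ∎

**Proof of Proposition 5.** Fix $i$ and let $\alpha$ be the policy $s\mapsto\pi(s)+i$. Write $P=P_\pi$, $Q=P_\alpha$ and $A=\mathcal T_\alpha v_\pi-v_\pi$. Since $\pi$ is $\ell$-optimal, $-H\le A\le\ell$. Let $A^+$ and $A^-$ be the positive and negative parts of $A$, and put $\Delta=A^-/\ell\in[0,H/\ell]$.

For $x:\mathcal S\to[0,\rho]$, let $W_x=(v_\pi-v_{\mu_x})/\ell$. The Bellman equation for $\mu_x$ reads

$$W_x=x\Delta-xA^+/\ell+\gamma P_{\mu_x}W_x,\qquad P_{\mu_x}=P+x(Q-P).\tag{9}$$

As $xA^+/\ell\le\rho$, this gives $W_x\ge-H\rho$. Substituting that bound back into (9) gives

$$W_x\ge x\Delta-H\rho.\tag{10}$$

*Step 1: a target.* Let $W^*$, with values in $[0,1]$, be the solution of the contractive equation

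$$W^*=\min\{1,\ \rho\Delta+\gamma PW^*\}.$$

Set $x^*=\rho$ where $W^*=\rho\Delta+\gamma PW^*$. Elsewhere $W^*=1$ and $\Delta>0$, and we set $x^*=(1-\gamma PW^*)/\Delta$, which lies in $[\ell/H^2,\rho)$. At every state,

$$x^1\le x^*\le\rho,\qquad x^*\Delta=W^*-\gamma PW^*\le1,\qquad W^*<1\ \Rightarrow\ x^*=\rho .$$

Let $U_x=W_x-W^*$ and $e_x=xA^+/\ell-\gamma x(Q-P)W_x$. From (9) and $|(Q-P)W^*|\le1$,

$$(x-x^*)\Delta=U_x-\gamma PU_x+e_x,\qquad |e_x|\le\rho\,(2+P|U_x|+Q|U_x|).\tag{11}$$

We write $U_t,e_t$ for $U_{x^t},e_{x^t}$. Put $g_t=\hat W_t-W^*$. Then $g_t=U_t+\zeta_t$, where the evaluation error satisfies $|\zeta_t|\le\rho$.

*Step 2: the iterates are bounded.* By (10), $\hat W_t\ge x^t\Delta-(H+1)\rho\ge x^t\Delta-1$. Thus $x^t$ does not increase at a state where $x^t\Delta\ge2$, and it never increases by more than a factor $e^{2\eta}<3/2$. Since $x^1\Delta\le1$, for all $t$ we have

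$$x^t\Delta\le3\qquad\text{and}\qquad g_t\ge-2 .$$

*Step 3: a regret bound at each state.* Fix a state and let

$$\Phi(y)=y-x^*-x^*\ln(y/x^*).$$

This function is convex and nonnegative, and it vanishes at $x^*$. Put $y=x^te^{-\eta g_t}$, so that $x^{t+1}=\min\{\rho,\,ye^{\eta(1-W^*)}\}$.

We claim that $x^{t+1}$ lies between $y$ and $x^*$. If $y\ge\rho$, then $x^*\le x^{t+1}=\rho\le y$. If $y<\rho$ and $W^*=1$, then $x^{t+1}=y$. If $y<\rho$ and $W^*<1$, then $y\le x^{t+1}\le\rho=x^*$.

Using the claim, and $e^u\le1+u+u^2$ for $u\le1$, we get

$$\Phi(x^{t+1})\le\Phi(y)\le\Phi(x^t)-\eta(x^t-x^*)g_t+\eta^2x^tg_t^2 .$$

Multiply by $\Delta$ and sum over $t$. Since $\Delta\Phi(x^1)\le\Delta x^*\ln(\rho/x^1)\le\Lambda$, equation (11) and Step 2 give

$$\frac1T\sum_{t=1}^T(U_t-\gamma PU_t+e_t)(U_t+\zeta_t)\le\frac{\Lambda}{\eta T}+\frac{3\eta}T\sum_{t=1}^T(U_t+\zeta_t)^2.\tag{12}$$

*Step 4: a uniform error bound.* For a sequence of functions $f_1,\dots,f_T$, define

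$$[f](s)=\Big(\frac1T\sum_{t=1}^Tf_t(s)^2\Big)^{1/2}.$$

Let $N=\sup_s[U](s)$, which is finite. By Jensen's inequality, $[PU]$, $[P|U|]$ and $[Q|U|]$ are at most $N$ at every state. Hence $[e]\le2\rho(1+N)$. Also $[\zeta]\le\rho$.

By the Cauchy–Schwarz inequality in $t$, the left side of (12) at $s$ is at least

$$[U](s)^2-\gamma N^2-2\rho(1+N)N-\rho\big(2N+2\rho(1+N)\big).$$

The right side is at most $\Lambda/(\eta T)+6\eta(N^2+\rho^2)$. Taking the supremum over $s$, and using $\rho\le1$ and $6\eta\le1$,

$$\frac{N^2}H\le\frac\Lambda{\eta T}+(6\eta+2\rho)N^2+6\rho N+3\rho^2 .$$

Our parameters satisfy $6\eta+2\rho\le1/(2H)$. Therefore

$$N^2\le\frac{48H^2\Lambda}T+12H\rho N+6H\rho^2\le\frac{\xi^2}2+\frac{\xi N}4+\frac{\xi^2}4,$$

which forces $N\le\xi$.

*Step 5: the averaged policy.* Let $\bar x,\bar U,\bar e$ be the averages of $x^t,U_t,e_t$ over $t\le T$. Then $\|\bar U\|\le\xi$ and $\|\bar e\|\le4\rho$. Average (11) over $t$ and compare it with (11) for $\bar x$. This gives

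$$(I-\gamma P)(U_{\bar x}-\bar U)=\bar e-e_{\bar x}.$$

Hence $\|U_{\bar x}\|\le\xi+H\rho\,(6+2\|U_{\bar x}\|)$. As $H\rho=\xi/48$, we conclude that

$$\|W_{\bar x}-W^*\|\le2\xi .$$

In particular $w_i=\ell W_{\bar x}$ satisfies $\|w_i\|\le\theta$, where $\theta=(1+2\xi)\ell$.

*Step 6: the balance condition.* If $W^*(s)\ge1-4\xi$, then

$$w_i(s)\ge(1-6\xi)\ell\ge(1-8\xi)(1+2\xi)\ell=\beta\theta .$$

Suppose instead that $W^*(s)<1-4\xi$, and let $F=\{t\le T:x^{t+1}(s)<\rho\}$. For $t\in F$, the increment of $\ln x^t(s)$ is $\eta(1-W^*-g_t)\ge\eta(4\xi-|g_t|)$. For $t\notin F$ it is nonnegative. The increments sum to at most $\Lambda$, and $\sum_t|g_t(s)|\le T(\xi+\rho)$. Thus

$$4\xi\,\frac{|F|}T\le\frac{\Lambda}{\eta T}+\xi+\rho\le2\xi .$$

So $|F|\le T/2$, and $x^t(s)=\rho$ for at least $T/2-1\ge T/4$ indices $t\le T$. It follows that $x_i(s)=\bar x(s)\ge\rho/4$. ∎

**Proof of Theorem 2.** We have $\rho=1/(768H^2)$. Set $\ell=\epsilon\rho/(144H^3)$, and choose $c$ so small that $c\epsilon/H^7\le\rho\ell/2$ and $c\epsilon/H^6\le\ell/(8H)$. Both conditions hold for an absolute constant $c$.

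Since $\rho\ell/2\le\ell/(16H^2)$, Algorithm 1 with $\delta=\ell$ returns an $\ell$-optimal deterministic policy $\pi$. By Proposition 5, Algorithm 2 then produces a $(\theta,\rho/4)$-balanced family with $\ell\le\theta\le2\ell$. Return $\Pi=\{\pi,\mu_1,\dots,\mu_{K-1}\}$.

The functions $V$ and $V-w_i$ are the true values of these policies. So the environment fits the family, and so does every model in $\mathcal M^\infty_\sigma(\Pi)$ with $\sigma\le\ell/(8H)$. By Proposition 2, the optimal policies of such a model lose at most

$$18H^3\cdot2\ell\cdot4/\rho=\epsilon .$$

The second stage makes at most $KT=O(KH^4\log(2H/\epsilon))$ evaluations. By Proposition 3, the first stage obeys the same bound. ∎

**Proof of Theorem 3.** Treat the returned policies as further evaluations, and pad the sequence to length $(K-1)B$. Split it into $B$ consecutive groups of $K-1$ policies. We choose the parameters of a ladder MDP while the rule runs.

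During group $j$, blocks $1,\dots,j-1$ are already fixed. We answer with the values of the ladder in which all remaining parameters are zero. At the end of the group we fix block $j$. For each $k$, choose a nonzero $c_k$ orthogonal to $\pi(\cdot|y_k)$ for the $K-1$ policies $\pi$ of the group. Scale it so that $\max_ac_k(a)=\max_a|c_k(a)|=1$.

All answers are correct for the final ladder. To see this, let $\pi$ belong to group $j$. Values in earlier blocks do not depend on block $j$ or on later blocks. In block $j$, orthogonality makes $P_\pi$ the same as with zero parameters, and (3) gives $d_j^\pi=0$. The values in later blocks are then independent of their parameters, and $d_B^\pi=0$. Hence $v_\pi(s_f)$ does not depend on the designated action either.

Let the environment be the final ladder with designated action 0. Let the model be the same ladder with designated action 1. They agree on the values of all $(K-1)B$ policies.

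Let $d_j^*=v^*(u_j)-v^*(u_j')$, which is the same in both MDPs. By induction along the ladder, $v^*(y_{k-1})>v^*(z_{k-1})$, so an optimal policy chooses at $y_k$ an action with $c_k(a)=1$. By (3) and $2^{-b}\le1-\gamma$,

$$d_B^*=H\big(\gamma^b(1-2^{-b})\big)^B\ge H\gamma^{(b+1)B}.$$

Every optimal policy of the model therefore plays action 1 at $s_f$. In the environment that action leads to $u'_B$ rather than $u_B$, so the policy loses at least $\gamma d_B^*\ge H\gamma^{(b+1)B+1}$. ∎
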